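\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Et}{\widetilde{\mathsf{E}}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\ind}{\mathbf{1}}

\title{Processor Sharing with Non-Poisson Arrivals:\\
a Kingman Bound for All Service Time Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Processor Sharing queue with general arrivals and i.i.d.\ job sizes that are independent of the arrivals. The sizes have a finite mean $m$ and are otherwise arbitrary. We extend Kleinrock's equation for batch arrivals to this setting and use it to bound the expected sojourn time $\Tb$ uniformly in the size distribution. For renewal arrivals with load $\rho<1$ and interarrival coefficient of variation $c<\infty$ we prove
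\[
\Tb\le m\,\frac{1+(2-\rho)c^2}{1-\rho}.
\]
The worst case for given $m,\rho,c$ equals $m\max(1,c^2)/(1-\rho)$ up to an additive term of at most $(c^2+7)m$. We also find the heavy traffic limit of $(1-\rho)\Tb$, including the case of infinite size variance. For stable Poisson cluster arrivals we prove $m/(1-\rho)\le\Tb\le(1+b)m/(1-\rho)$, where $b$ is the mean number of other jobs in the cluster of a typical job. For an arbitrary finite sequence of arrival epochs we bound $\Tb$ by the delay in a queue with the same epochs and a constant service time larger than $m$.
\end{abstract}

\noindent\textbf{Keywords:} Processor Sharing, batch arrivals, GI/GI/1 queue, Kingman's bound, insensitivity, Poisson cluster process, heavy traffic.

\section{Introduction}

Processor Sharing (PS) models a link or a server whose capacity is divided equally among the active jobs. Much of its appeal comes from insensitivity. With Poisson arrivals and load $\rho<1$, a job of size $x$ stays for $x/(1-\rho)$ on average, whatever the size distribution \cite{Kleinrock}. This remains true when the sizes have infinite variance, in which case the mean delay under First Come First Served (FCFS) is infinite. Real arrivals are often bursty, and one wants to know how much of this protection survives.

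The best understood bursty model is PS with Poisson batch arrivals (BPS). Kleinrock, Muntz and Rodemich \cite{KMR} derived an integral equation for its expected conditional sojourn time. Bansal \cite{Bansal} reduced the equation to a linear system for hyper-exponential sizes. Avrachenkov, Ayesta and Brown \cite{AAB} proved that the equation has a unique solution and bounded it. Osipova \cite{Osipova} obtained the solution in closed form for hyper-exponential sizes.

Less is known for other arrival processes. Ramaswami \cite{Ramaswami} analysed the GI/M/1-PS queue, and Sengupta \cite{Sengupta} proposed an approximation for general sizes. Brandt and Brandt \cite{BB} found a sample path relation between PS and FCFS, which gives the mean for constant sizes and suggests an approximation otherwise. Grishechkin \cite{Grishechkin} and Gromoll \cite{Gromoll} proved heavy traffic limit theorems under moment assumptions that include a finite size variance. For FCFS there is Kingman's bound \cite{Kingman}, refined by Daley \cite{Daley}, which is of order $1/(1-\rho)$ and involves the size variance. We know of no earlier bound of this order for the GI/GI/1-PS queue that is uniform in the size distribution.

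We prove such a bound. Throughout, the sizes are i.i.d.\ with mean $m<\infty$ and independent of the arrival epochs, and $\Tb$ is the expected sojourn time. For renewal arrivals with $\rho<1$ and interarrival coefficient of variation $c<\infty$, Theorem~\ref{th:main} gives
\[
\Tb\le m\,\frac{1+(2-\rho)c^2}{1-\rho}
\qquad\text{and}\qquad
\Tb\le \frac{m\max(1,c^2)}{1-\rho}+(c^2+7)m .
\]
Among bounds that depend only on $m,\rho,c$, the first is best possible as $\rho\to0$ and the second as $\rho\to1$. Under the same assumptions, a job of size $x$ stays at most $15(1+c^2)x/(1-\rho)$ on average (Theorem~\ref{th:cond}). We also find the heavy traffic limit of $(1-\rho)\Tb$ for every size distribution (Theorem~\ref{th:ht}). When the size variance is infinite, this limit is the same as for Poisson arrivals.

Two further results cover dependent arrivals. For Poisson cluster arrivals, such as sessions with arbitrary think times or a Hawkes process, $\Tb$ lies between the Poisson value and the value for simultaneous batches of constant jobs (Theorem~\ref{th:cluster}). For an arbitrary finite sequence of epochs and any $\varepsilon>0$, we have $\Tb\le(1+1/\varepsilon)m+6\overline d$, where $\overline d$ is the mean sojourn time under FCFS with constant service time $(1+\varepsilon)m$ (Theorem~\ref{th:any}).

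The proofs rest on one observation. Kleinrock's equation is a special case of an identity with a nonnegative kernel that holds for all arrival processes. The BPS solution computed in \cite{Osipova} then turns out to be the weight function in an exact formula for $\Tb$ (Theorem~\ref{th:formula}).

Several ingredients are classical. Splitting a sojourn time into the service received by the other jobs is the method of \cite{KMR}, and the relation of \cite{BB} is of the same kind. Correcting for renewal arrivals through the residual interarrival time is familiar from workload analysis. Hong and Scully \cite{HS} use it for the Gittins policy, assuming that the mean residual interarrival time is bounded, an assumption that our main theorem does not need. We also use inequalities of Daley \cite{Daley} and Lorden \cite{Lorden}, and the factorization behind the covariance formula of Hawkes \cite{Hawkes}.

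Section~\ref{sec:gen} treats general arrivals, Section~\ref{sec:ren} renewal arrivals, and Section~\ref{sec:cl} cluster arrivals. Two analytic lemmas are proved in the Appendix.

\section{The Analysis of the Processor Sharing Queue with General Arrivals}\label{sec:gen}

\subsection{Main definitions}

The server has unit speed. When $N(t)$ jobs are present, each is served at rate $1/N(t)$. Job $j$ arrives at the epoch $t_j$ and has size $S_j>0$. The epochs are nondecreasing in $j$, and ties are allowed. The sizes are independent copies of a variable $S$, and they are independent of the epochs. We write $B$ for the distribution function of $S$, $\Bb=1-B$, and $m=\E S<\infty$. Integrals without limits are over $(0,\infty)$.

We use two models.
\begin{itemize}
\item In the \emph{finite model} there are jobs $1,\dots,n$ with fixed epochs, and the system is empty before $t_1$. For a quantity $Y_i$ attached to job $i$ we put $\langle Y\rangle=n^{-1}\sum_i\E Y_i$.
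\item In the \emph{stationary model} $j\in\mathbb Z$ and $t_0=0$. The interarrival times $A_j=t_j-t_{j-1}$ form a stationary ergodic sequence with mean $1/\lambda$, and $\rho=\lambda m<1$. All busy periods are then finite \cite{BaBr}. We put $\langle Y\rangle=\E Y_0$.
\end{itemize}
Note that $\lambda$ is the arrival rate of jobs, not of batches.

Fix a job $i$ and replace its size by $\infty$. In this modified system, let $T_i(x)$ be the time that job $i$ needs to attain service $x$. For $j\ge i$, let $D_{ij}$ be the service it has attained at time $t_j$. Let
\[
\nu_i(y)=\#\{j>i: D_{ij}\le y\}=\#\{j>i: t_j\le t_i+T_i(y)\}.
\]
None of these depends on $S_i$, and $D_{ij}$ does not depend on $S_j$. The true sojourn time of job $i$ is $T_i(S_i)$. Define, with values in $[0,\infty]$,
\[
\alpha(x)=\langle T(x)\rangle,\qquad M(y)=\langle\nu(y)\rangle,\qquad \Tb=\int\alpha\,dB .
\]

Consider the operator
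\[
Lf(x)=\int\Bb(t)f(|x-t|)\,dt=\int\Bb(x+y)f(y)\,dy+\int_0^x\Bb(x-y)f(y)\,dy .
\]
It is positive and $L1=m$. Kleinrock's equation for the BPS queue is
\begin{equation}\label{eq:klein}
\alpha'=\lambda L\alpha'+b\Bb+1,
\end{equation}
where $b$ is the mean number of other jobs in the batch of a typical job. For a rate $\gamma>0$ with $\gamma m<1$, the equation $w=\Bb+\gamma Lw$ has the unique bounded solution
\begin{equation}\label{eq:w}
w=\sum_{k\ge0}\gamma^kL^k\Bb,\qquad 0\le w\le w^*:=\sup_{x>0}w(x)\le\frac1{1-\gamma m}.
\end{equation}
With $\gamma=\lambda$, equation \eqref{eq:klein} is solved by
\[
\alpha_b(x)=\frac{x}{1-\rho}+b\int_0^xw .
\]
We use this notation for every real $b$. If $\Bb(x)=\sum_qp_qe^{-\mu_qx}$ is a finite mixture with distinct rates, then \cite[Theorem 4]{Osipova} gives
\[
w(x)=\frac1{2\lambda}\sum_k\frac{\prod_q(\mu_q^2-\beta_k^2)}{\beta_k\prod_{q\ne k}(\beta_q^2-\beta_k^2)}\,e^{-\beta_kx},
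\]
where the $-\beta_k$ are the zeros of $1-\lambda\sum_qp_q/(s+\mu_q)$. Our proofs do not need this special form.

Finally, let $KF(x)=\int K(x,y)F(y)\,dy$, where
\[
K(x,y)=\Bb(x-y)\ind_{y<x}+\Bb(y)-\Bb(x+y)\ \ge 0 .
\]
The tail integral of this kernel is
\begin{equation}\label{eq:phi}
\varphi_x(z):=\int_z^\infty K(x,y)\,dy=\E\min\big(S,(x-z)^+\big)+\E\min\big(x,(S-z)^+\big).
\end{equation}
We have $\varphi_0=0$ and $\partial_x\varphi_x(z)=\Bb(x-z)\ind_{z<x}+\Bb(x+z)$ almost everywhere. So if $f$ is bounded and $F(y)=\int_0^yf$, then $KF(x)=\int\varphi_xf=\int_0^xLf$. With $\mathrm{id}(y)=y$, it follows that
\begin{equation}\label{eq:K}
K\,\mathrm{id}=m\,\mathrm{id},\qquad K1(x)=2\int_0^x\Bb\le2x,\qquad K^{k+1}1(x)=2\int_0^xL^k\Bb .
\end{equation}

\subsection{The expected conditional sojourn time for the general model}

We start with a well-known monotonicity property.

\begin{Lemma}\label{lem:mono}
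Deleting jobs or decreasing sizes does not increase the sojourn time of any remaining job.
\end{Lemma}
\begin{proof}
Start both systems at a time when the original one is empty. The reduced one, which has less work, is then empty too. Suppose that $t$ is the first time at which a job leaves the original system while it remains in the reduced one. Before $t$ the reduced system holds no more jobs than the original one. So it has given this job at least as much service, which is a contradiction.
\end{proof}

\begin{Theorem}\label{th:eq}
In both models, for every $x>0$,
\begin{equation}\label{eq:gen}
\alpha(x)=x+KM(x).
\end{equation}
\end{Theorem}
\begin{proof}
Give job $i$ the size $x$. Its sojourn time equals $x$ plus the service that the other jobs receive while it is present. Two jobs that are present together gain service at the same rate. Hence a job $j>i$ receives $\min(S_j,(x-D_{ij})^+)$. A job $j<i$ has remaining size $(S_j-D_{ji})^+$ at time $t_i$, and it receives $\min(x,(S_j-D_{ji})^+)$. In each case $S_j$ is independent of the variable $D$ that appears.

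Now take expectations. In the finite model, sum over $i$ and exchange the names $i,j$ in the terms with $j<i$. In the stationary model, use that $D_{j0}$ has the same law as $D_{0,-j}$ for $j<0$. By \eqref{eq:phi},
\[
\alpha(x)=x+\Big\langle\sum_{j>i}\varphi_x(D_{ij})\Big\rangle
=x+\int K(x,y)\Big\langle\sum_{j>i}\ind_{D_{ij}\le y}\Big\rangle dy ,
\]
where the average is over $i$. This is \eqref{eq:gen}.
\end{proof}

For Poisson batches $M=b/2+\lambda\alpha$, and the derivative of \eqref{eq:gen} is \eqref{eq:klein}. In general we fix $\gamma>0$ with $\gamma m<1$ and introduce the \emph{excess of arrivals}
\[
\Delta(y)=M(y)-\gamma\alpha(y).
\]

\begin{Corollary}\label{cor:comp}
Suppose that $\alpha(x)/x$ is bounded, as it always is in the finite model. Then
\begin{equation}\label{eq:series}
\alpha(x)=\frac{x}{1-\gamma m}+\sum_{k\ge0}\gamma^kK^{k+1}\Delta(x).
\end{equation}
In particular:
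\begin{itemize}
\item[(a)] If $\Delta(y)\le\Delta_0+\Delta_1y$ for all $y$, where $\Delta_0,\Delta_1\ge0$, then
\[
\alpha(x)\le\frac{(1+2\Delta_0+m\Delta_1)\,x}{1-\gamma m}.
\]
\item[(b)] If $\Delta(y)\le b/2$ for all $y$, then $\alpha(x)\le x/(1-\gamma m)+b\int_0^xw$. The same holds with both inequalities reversed.
\end{itemize}
\end{Corollary}
\begin{proof}
In the finite model $\alpha(x)\le nx$. If $\alpha(x)\le Cx$, then $K|\Delta|\le KM+\gamma K\alpha\le2C\,\mathrm{id}$ by \eqref{eq:gen} and \eqref{eq:K}. Iterate the identity $\alpha=\mathrm{id}+K\Delta+\gamma K\alpha$. The remainder after $k$ steps is at most $C(\gamma m)^kx$, and the series converges absolutely. Since $K$ is positive, (a) and (b) follow from \eqref{eq:K} and \eqref{eq:w}.
\end{proof}

The next lemma transfers bounds to the stationary model.

\begin{Lemma}\label{lem:lim}
In the stationary model, let $\alpha_n$ and $\Tb_n$ refer to the system that receives only the jobs $1,\dots,n$, with the epochs averaged out. Then $\alpha_n(x)\to\alpha(x)$ and $\Tb_n\to\Tb$. If
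\begin{equation}\label{eq:H}
H:=\E\sup_{j\ge0}(j-\gamma' t_j)<\infty\quad\text{for some }\gamma'\in(0,1/m),
\end{equation}
then $\alpha(x)/x$ is bounded and $M$ is finite.
\end{Lemma}
\begin{proof}
Let $T^{k,l}(x)$ be the value of $T_0(x)$ when only the jobs $-k,\dots,l$ arrive. By Lemma~\ref{lem:mono} it is nondecreasing in $k$ and $l$. It equals $T_0(x)$ for large $k,l$, because busy periods are finite. Stationarity gives $\alpha_n(x)=n^{-1}\sum_{i=1}^n\E T^{i-1,n-i}(x)$. Monotone convergence proves the first limit, and the same argument with $x=S_0$ proves the second.

Put $H_i=\sup_{j\ge i}(j-i-\gamma'(t_j-t_i))$. Then $\nu_i(y)\le\gamma'T_i(y)+H_i$, both in the full system and in the system with $n$ jobs. Condition on the epochs, apply Corollary~\ref{cor:comp}(a) with the rate $\gamma'$, and take expectations. This gives $\alpha_n(x)\le(1+2H)x/(1-\gamma'm)$. The same bound therefore holds for $\alpha$, and $M\le\gamma'\alpha+H$.
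\end{proof}

\subsection{The expected sojourn time for the general model}

For bounded $f\ge0$ put
\[
G_f(y)=\E\big[f(S-y);\,S>y\big].
\]
Then $\int G_f=\int\Bb f$, and $0\le G_w\le w^*\Bb$. We need two facts about $w$.

\begin{Lemma}\label{lem:dual}
For every measurable $F\ge0$,
\begin{equation}\label{eq:dual}
\sum_{k\ge0}\gamma^k\int K^{k+1}F\,dB=2\int F\,G_w .
\end{equation}
Moreover,
\begin{equation}\label{eq:moment}
\int w(s)\,\E(S-s)^+\,ds=\frac{m^2}{2(1-\gamma m)} .
\end{equation}
\end{Lemma}

\begin{Lemma}\label{lem:w}
We have
\[
w^*\le3+\gamma\int\Bb w\qquad\text{and}\qquad\int\Bb w\le\frac{1}{(1-\gamma m)^2}\int\Bb^2 .
\]
\end{Lemma}

Both lemmas are proved in the Appendix. The first inequality of Lemma~\ref{lem:w} says that $w$ may be large, but its supremum exceeds its weighted average by at most an absolute constant.

\begin{Theorem}\label{th:formula}
In either model, let $\gamma m<1$ and suppose that $\alpha(x)/x$ is bounded. Then
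\begin{equation}\label{eq:formula}
\Tb=\frac{m}{1-\gamma m}+2\int\Delta(y)\,G_w(y)\,dy .
\end{equation}
\end{Theorem}
\begin{proof}
Integrate \eqref{eq:series} with respect to $B$, and apply \eqref{eq:dual} to $F=M$ and to $F=\alpha$. Both sums are finite, because $KM$ and $K\alpha$ are bounded by multiples of $\mathrm{id}$.
\end{proof}

Our first application makes no assumption on the arrival pattern.

\begin{Theorem}\label{th:any}
Let $t_1\le\dots\le t_n$ be arbitrary and let $0<\gamma<1/m$. Let $\overline d$ be the average sojourn time in the FCFS queue with these epochs and constant service time $1/\gamma$. Then, for every size distribution with mean $m$,
\[
\Tb\le\frac{m}{1-\gamma m}+6\,\overline d .
\]
The same inequality holds in the stationary model for $\lambda<\gamma<1/m$, where $\overline d$ is the stationary mean.
\end{Theorem}
\begin{proof}
Let $V(t)$ be the right-continuous workload of the FCFS queue, and let $d_i$ be the sojourn time of job $i$ in it. For $t\ge t_i$,
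\[
V(t)\ge d_i+\gamma^{-1}\#\{j>i:t_j\le t\}-(t-t_i).
\]
Taking $t=t_i+T_i(y)$, we get
\[
n\Delta(y)\le\gamma\sum_i\E\,V(t_i+T_i(y))-\gamma\sum_id_i .
\]
Multiply by $G_w(y)$ and integrate. In the first sum use $G_w\le w^*\Bb$ and the independence of $T_i(\cdot)$ and $S_i$. This gives
\[
n\int\Delta G_w\le\gamma w^*\,\E\sum_i\int_0^{S_i}V(t_i+T_i(y))\,dy-\gamma\sum_id_i\int\Bb w .
\]
The PS server works at unit speed when it is busy. Hence the sum under the expectation equals $\int_{\mathbb R} V(t)\ind_{N(t)>0}\,dt$. Job $i$ contributes at most $1/\gamma$ to $V$ for a time $d_i$, so this integral is at most $\gamma^{-1}\sum_id_i$. By Lemma~\ref{lem:w},
\[
\int\Delta G_w\le\overline d\,\Big(w^*-\gamma\int\Bb w\Big)\le3\overline d ,
\]
and Theorem~\ref{th:formula} gives the result.

In the stationary model, apply this to the jobs $1,\dots,n$. Their FCFS sojourn times are at most the stationary ones, so Lemma~\ref{lem:lim} finishes the proof.
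\end{proof}

The choice $1/\gamma=(1+\varepsilon)m$ gives the form stated in the Introduction. The factor $6$ cannot be replaced by an absolute constant below $2$. Indeed, for $n$ simultaneous jobs of size $m$ we have $\Tb=nm$ and $\overline d=(n+1)/(2\gamma)$.

\section{The Analysis of the GI/GI/1 Processor Sharing Queue}\label{sec:ren}

\subsection{Main definitions}

We now take the stationary model with i.i.d.\ interarrival times, distributed as $A\ge0$. An atom at zero is allowed. Let
\[
c^2=\lambda^2\operatorname{Var}A,\qquad \Ab(t)=\Prob(A>t),\qquad \Ab_e(t)=\lambda\,\E(A-t)^+ .
\]
For $\gamma'\in(\lambda,1/m)$ the random walk $j-\gamma't_j$ has negative drift and steps at most $1$. Its supremum therefore has an exponential moment, and \eqref{eq:H} holds. So Corollary~\ref{cor:comp} and Theorem~\ref{th:formula} apply, and from now on we use them with $\gamma=\lambda$.

Let $a(t)$ be the time from the last arrival at or before $t$ until $t$. Where $\Ab(t)>0$, put
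\[
g(t)=\frac{\Ab_e(t)}{\Ab(t)}-1=\lambda\,\E[A-t\mid A>t]-1\ \ge-1 .
\]
Elsewhere put $g(t)=0$. For Poisson arrivals $g=0$. In general $g$ may be unbounded, even if $c<\infty$.

Let $\mathcal F_j$ be generated by all the sizes and by $A_l$, $l\le j$. Fix $y$ and write $\nu=\nu_0(y)$. For $j\ge0$ the event $\{\nu\ge j\}=\{D_{0j}\le y\}$ belongs to $\mathcal F_j$. On this event let $X_j$ be the time after $t_j$ that job $0$ would need to attain service $y$ if all jobs after $j$ were deleted. It is $\mathcal F_j$-measurable.

\subsection{The expected conditional sojourn time for the GI/GI/1 model}

\begin{Lemma}\label{lem:wald}
For every $y\ge0$,
\[
\Delta(y)=\E\sum_{j=0}^{\nu}\Ab_e(X_j)-1=\E\,g\big(a(T_0(y))\big).
\]
\end{Lemma}
\begin{proof}
The variable $A_{j+1}$ is independent of $\mathcal F_j$. Hence $\lambda\E t_{\nu+1}=M(y)+1$, and so $\Delta(y)=\lambda\E[t_{\nu+1}-T_0(y)]-1$. We have $\{\nu=j\}=\{\nu\ge j,\ A_{j+1}>X_j\}$, and on this event $T_0(y)=t_j+X_j$. Therefore
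\[
t_{\nu+1}-T_0(y)=\sum_{j\ge0}\ind_{\nu\ge j}\,(A_{j+1}-X_j)^+ ,
\]
which gives the first equality. In the same way, for $f\ge0$,
\[
\E f\big(a(T_0(y))\big)=\E\sum_{j=0}^\nu\Ab(X_j)f(X_j).
\]
Taking $f=g+1$ gives the second equality.
\end{proof}

Together with Corollary~\ref{cor:comp}(b), this shows that BPS solutions bound renewal queues.

\begin{Corollary}
Let $b$ be real. If $\lambda\E[A-t\mid A>t]\le1+b/2$ whenever $\Ab(t)>0$, then $\alpha(x)\le\alpha_b(x)$ for all $x$. The same holds with both inequalities reversed. In particular, for every size distribution, $\alpha(x)\le x/(1-\rho)$ if $A$ is new better than used in expectation, and $\alpha(x)\ge x/(1-\rho)$ if $A$ is new worse than used in expectation.
\end{Corollary}

Without a bound on $g$ we must deal with the fact that job $0$ is more likely to finish during a long gap between arrivals. The next theorem controls this effect by the variance of $A$ alone. We use Lorden's inequality \cite{Lorden} in the following form. If $\zeta_1,\zeta_2,\dots$ are i.i.d.\ with mean $\mu>0$, and $\eta$ is the first index at which their sum exceeds $s\ge0$, then $\E\eta\le s/\mu+\E[(\zeta_1^+)^2]/\mu^2$.

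\begin{Theorem}\label{th:cond}
In the GI/GI/1-PS queue with $\rho<1$ and $c<\infty$, for every size distribution and every $x>0$,
\[
\alpha(x)\le\frac{15(1+c^2)\,x}{1-\rho}.
\]
\end{Theorem}
\begin{proof}
Fix $y$ and let $Y(s)=\#\{j:0\le j\le\nu,\ X_j<s\}$. Since $\Ab_e(t)=\lambda\int_t^\infty\Ab$, Lemma~\ref{lem:wald} gives
\[
\Delta(y)+1=\lambda\int\Ab(s)\,\E Y(s)\,ds .
\]
Put $\delta=1/(3\lambda)$ and partition $[0,y]$ into at most $1+3\lambda y$ intervals of length at most $\delta$. Fix one interval $I$ and a number $s>0$. Let $\sigma$ be the first index $j\ge0$ such that $D_{0j}\in I$ and $X_j<s$. It is a stopping time for $(\mathcal F_j)$, possibly infinite.

Suppose that $\sigma<\infty$ and that $D_{0,\sigma+k}\in I$ for some $k\ge1$. The server is busy during $[t_\sigma,t_{\sigma+k}]$, and no job receives more than $D_{0,\sigma+k}-D_{0\sigma}$ in this period. This amount is at most $y-D_{0\sigma}$, so the jobs with index at most $\sigma$ receive at most $X_\sigma$ in total. It is also at most $\delta$, so each later job receives at most $\delta$. Hence
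\[
\sum_{l=1}^k(A_{\sigma+l}-\delta)<s .
\]
The indices $k\ge0$ with $D_{0,\sigma+k}\in I$ form an initial segment. So $I$ contributes to $Y(s)$ at most the first passage time over $s$ of the random walk with steps $A_{\sigma+l}-\delta$. These steps have mean $2/(3\lambda)$, and Lorden's inequality yields
\[
\E Y(s)\le(1+3\lambda y)\Big(\tfrac32\lambda s+\tfrac94(1+c^2)\Big).
\]
Now $\lambda\int\Ab=1$ and $\lambda^2\int s\Ab(s)\,ds=(1+c^2)/2$. Therefore
\[
\Delta(y)\le3(1+c^2)(1+3\lambda y)-1 .
\]
Corollary~\ref{cor:comp}(a) gives $\alpha(x)\le(6+9\rho)(1+c^2)x/(1-\rho)$.
\end{proof}

\subsection{The expected sojourn time for the GI/GI/1 model}

For the unconditional mean we can obtain sharp constants. Define the law of a pair $(Z,a)$ by
\[
\Et f(Z,a)=\frac1m\,\E\int_0^{S_0}f\big(S_0-y,\ a(T_0(y))\big)\,dy .
\]
One may think of a random busy instant, where $Z$ is the remaining size of a randomly chosen job and $a$ is the time since the last arrival. Since $S_0$ is independent of $T_0(\cdot)$ and of the epochs, Theorem~\ref{th:formula} and Lemma~\ref{lem:wald} give the exact formula
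\begin{equation}\label{eq:exact}
\Tb=\frac m{1-\rho}+2m\,\Et\big[w(Z)\,g(a)\big].
\end{equation}
The joint law of $(Z,a)$ is unknown, but its marginals will be enough. Let $W$ be the work of the jobs $j\le0$ that remains at time $0$, including $S_0$.

\begin{Lemma}\label{lem:marg}
\begin{itemize}
\item[(a)] $Z$ has density $\Bb/m$, and $\Et[w^*-w(Z)]\le3$.
\item[(b)] $a$ has density $\Ab(t)\,\Prob(W>t)/m$.
\item[(c)] If $c<\infty$, then $2\,\Et g(a)^+\le(2-\rho)c^2$ and $2\,\Et g(a)\le(2-\rho)c^2-\rho$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) The density is immediate from the definition. Since $1/m>\lambda$, Lemma~\ref{lem:w} gives $\Et w(Z)\ge\lambda\int\Bb w\ge w^*-3$.

(b) Let $r_i(t)$ be the rate at which job $i$ is served at time $t$. For $f\ge0$, stationarity gives
\[
m\,\Et f(a)=\sum_j\E\int_{t_j}^{t_{j+1}}f(t-t_j)\,r_0(t)\,dt
=\sum_i\E\int_0^{t_1}f(t)\,r_i(t)\,dt
=\E\int_0^{\min(A_1,W)}f(t)\,dt .
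\]
It remains to note that $W$ and $A_1$ are independent.

(c) Put $p=\Ab_e(W)$. The density in (b) has total mass one, so $\rho=\lambda\E\int_0^W\Ab=1-\E p$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E(1-p^2)\le\rho(2-\rho).
\end{equation}
Next we recall an inequality of Daley \cite{Daley}. Let $h_k(t)=\E[((A-t)^+)^k]$. Where $h_1>0$, the Cauchy--Schwarz inequality gives
\[
(h_2/h_1^2)'=2(\Ab h_2-h_1^2)/h_1^3\ge0 .
\]
Hence $h_2(t)\ge(1+c^2)h_1(t)^2$ for all $t$, with equality at $t=0$. Since $\lambda\int_t^\infty\Ab_e=\lambda^2h_2(t)/2$ and $\Ab_e'=-\lambda\Ab$, we obtain
\begin{equation}\label{eq:daley}
\lambda\int_0^W\Ab_e\le\frac{1+c^2}{2}\,(1-p^2),\qquad\lambda\int_0^W\Ab_e\Ab=\frac12(1-p^2).
\end{equation}
By (b), $\rho\,\Et[g(a)+1]=\lambda\E\int_0^W\Ab_e$. With \eqref{eq:jensen} and \eqref{eq:daley}, this proves the second inequality in (c).

For the first inequality, note that $g^+\Ab=(\Ab_e-\Ab)^+\le\Ab_e-\Ab_e\Ab$. Thus
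\[
\rho\,\Et g(a)^+\le\lambda\E\int_0^W(\Ab_e-\Ab_e\Ab)\le\frac{c^2}2\,\E(1-p^2)\le\frac{c^2}{2}\,\rho(2-\rho).\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{Theorem}\label{th:main}
In the GI/GI/1-PS queue with $\rho<1$ and $c<\infty$, for every size distribution with mean $m$,
\begin{equation}\label{eq:main1}
\Tb\le m\,\frac{1+(2-\rho)c^2}{1-\rho}
\end{equation}
and
\begin{equation}\label{eq:main2}
\Tb\le\frac{m\max(1,c^2)}{1-\rho}+(c^2+7)m .
\end{equation}
\end{Theorem}
\begin{proof}
Since $0\le w\le1/(1-\rho)$, we have $\Et[w(Z)g(a)]\le\Et g(a)^+/(1-\rho)$. Then \eqref{eq:exact} and Lemma~\ref{lem:marg}(c) give \eqref{eq:main1}.

For \eqref{eq:main2}, use $g\ge-1$ and Lemma~\ref{lem:marg}(a) to write
\[
\Et[w(Z)g(a)]=w^*\,\Et g(a)-\Et\big[(w^*-w(Z))\,g(a)\big]\le\frac{(\Et g(a))^+}{1-\rho}+3 .
\]
By Lemma~\ref{lem:marg}(c), $2\,\Et g(a)\le c^2-1+(1-\rho)(1+c^2)$. Substituting in \eqref{eq:exact}, we get
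\[
\Tb\le\frac{m\big(1+(c^2-1)^+\big)}{1-\rho}+(1+c^2)m+6m .\qedhere
\]
\end{proof}

Let $\Tb_{\max}$ be the supremum of $\Tb$ over all interarrival and size distributions with given $m$, $\rho$ and $c$.

\begin{Corollary}\label{cor:sharp}
For all $\rho\in(0,1)$ and $c<\infty$,
\[
0\le\Tb_{\max}-\frac{m\max(1,c^2)}{1-\rho}\le(c^2+7)m .
\]
Moreover, $\Tb_{\max}\to(1+2c^2)m$ as $\rho\to0$. For $c=0$ we have $\Tb_{\max}=m/(1-\rho)$ at every load.
\end{Corollary}
\begin{proof}
The upper bounds are given by Theorem~\ref{th:main}. Three examples give the lower bounds.

First, for any $A$, formula \eqref{eq:exact}, the inequality $g\ge-1$ and Lemma~\ref{lem:w} show that
\[
\Tb\ge\frac{m}{1-\rho}-\frac{2}{(1-\rho)^2}\int\Bb^2 .
\]
The last integral is the mean of the smaller of two independent sizes. It can be made arbitrarily small with $m$ fixed. Hence $\Tb_{\max}\ge m/(1-\rho)$.

Second, for $c\ge1$ let $A$ be zero with probability $(c^2-1)/(c^2+1)$ and exponential otherwise. Then $g\equiv(c^2-1)/2$. Take $S\equiv m$. On $(0,m)$ the equation $w=\Bb+\lambda Lw$ involves only values of $w$ on $(0,m)$, and there $w=1/(1-\rho)$. So \eqref{eq:exact} gives $\Tb=mc^2/(1-\rho)$.

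Third, let $A$ be zero with probability $c^2/(1+c^2)$ and constant otherwise, and take $S\equiv m$. On average $2c^2$ other jobs arrive at the same instant as job $0$. By Lemma~\ref{lem:mono}, $\Tb\ge(1+2c^2)m$.
\end{proof}

Formula \eqref{eq:exact} also determines the heavy traffic behaviour for each fixed size distribution.

\begin{Theorem}\label{th:ht}
Fix the size distribution and the law of $\lambda A$, with $c<\infty$, and let $\rho\uparrow1$. Then
\[
(1-\rho)\,\Tb\ \longrightarrow\ m\Big(1+(c^2-1)\frac{m^2}{\E S^2}\Big).
\]
If $\E S^2=\infty$, the limit is $m$.
\end{Theorem}
\begin{proof}
The law of $Z$ does not depend on $\rho$. From any sequence of loads tending to $1$ we can extract a subsequence along which $(1-\rho)w^*$ converges to some $\kappa\in[0,1]$. By Lemma~\ref{lem:marg}(a), along a further subsequence $(1-\rho)w(s)\to\kappa$ for almost every $s$ with $\Bb(s)>0$. By \eqref{eq:moment},
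\[
\int(1-\rho)w(s)\,\E(S-s)^+ds=\frac{m^2}2,\qquad\text{while}\qquad\int\E(S-s)^+ds=\frac{\E S^2}2 .
\]
If $\E S^2<\infty$, dominated convergence gives $\kappa=m^2/\E S^2$. Otherwise Fatou's lemma gives $\kappa=0$. So $\kappa$ does not depend on the subsequence. Thus $(1-\rho)w(Z)\to\kappa$ in probability, and these variables are bounded by $1$.

Let $f(t)=\Prob(\lambda A>t)$, which is a fixed probability density. We have $g(a)=g_1(\lambda a)$ for a fixed function $g_1$ satisfying $\int|g_1|f<\infty$ and $\int g_1f=(c^2-1)/2$. By Lemma~\ref{lem:marg}(b), the density of $\lambda a$ is at most $f/\rho$. Since it has mass one, it converges to $f$ in $L^1$. Hence the variables $g(a)$ are uniformly integrable and $\Et g(a)\to(c^2-1)/2$.

It follows that $(1-\rho)\Et[w(Z)g(a)]\to\kappa(c^2-1)/2$, and \eqref{eq:exact} completes the proof.
\end{proof}

When the sizes have a finite coefficient of variation $c_s$, the limit equals $m(c^2+c_s^2)/(1+c_s^2)$. This is the value suggested by the limit laws of \cite{Grishechkin,Gromoll}.

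\section{The Analysis of the Processor Sharing Queue with Cluster Arrivals}\label{sec:cl}

\subsection{Main definitions}

Clusters start at the points of a Poisson process of rate $\lambda_0$, and they are i.i.d. A cluster contains $\xi\ge1$ jobs, which arrive at offsets $0\le\tau_1\le\dots\le\tau_\xi<\infty$ from its start. The joint law of $\xi$ and the offsets is arbitrary, subject to $\E\xi^2<\infty$. Put
\[
\lambda=\lambda_0\E\xi,\qquad b=\frac{\E\,\xi(\xi-1)}{\E\xi},\qquad\rho=\lambda m<1 .
\]
The BPS queue is the case in which all offsets are zero.

Let $\Phi$ be the Poisson process of clusters, marked with their offsets and job sizes. Seen from a typical job, the input consists of $\Phi$ and one independent extra cluster \cite{DVJ}. The law of the extra cluster is biased by $\xi$, and job $0$ is a uniformly chosen member of it. This is an instance of the stationary model. On average, $b/2$ jobs of the extra cluster precede job $0$ and $b/2$ follow it. We again take $\gamma=\lambda$.

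\subsection{The expected sojourn time for the cluster model}

\begin{Theorem}\label{th:cluster}
For Poisson cluster arrivals with $\E\xi^2<\infty$ and $\rho<1$, and for every size distribution with mean $m$, we have $\alpha(x)\ge x/(1-\rho)$ for all $x$, and
\[
\frac m{1-\rho}\le\Tb\le\frac{(1+b)\,m}{1-\rho}.
\]
For given $m$, $\rho$ and $b$, neither bound on $\Tb$ can be improved.
\end{Theorem}
\begin{proof}
\emph{Lower bound.} We count in $\nu_0(y)$ only the jobs of $\Phi$. Let $T_0^{s}(y)$ be the value of $T_0(y)$ after an independent cluster $(\xi,\tau_1,\dots,\tau_\xi)$ starting at time $s$ has been added. By the Mecke formula for Poisson processes \cite{DVJ} and Lemma~\ref{lem:mono},
\begin{align*}
M(y)&\ge\lambda_0\int_{\mathbb R}\E\sum_{l=1}^{\xi}\ind\{0<s+\tau_l\le T^s_0(y)\}\,ds\\
&\ge\lambda_0\int_{\mathbb R}\E\sum_{l=1}^{\xi}\ind\{0<s+\tau_l\le T_0(y)\}\,ds=\lambda\alpha(y).
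\end{align*}
So $\alpha\ge\mathrm{id}+\lambda K\alpha$ by Theorem~\ref{th:eq}. Iterating gives $\alpha(x)\ge x/(1-\rho)$.

\emph{Upper bound in the bounded case.} Suppose first that $\xi$, $\tau_\xi$ and $S$ are at most a constant $R$. The number of jobs that arrive in $[0,t]$ is then at most $R$ plus the number of jobs in the clusters of $\Phi$ that start in $[-R,t]$. The latter is a compound Poisson process with bounded jumps and mean rate $\lambda$. Hence \eqref{eq:H} holds. We have just shown that $\Delta\ge0$, so Theorem~\ref{th:formula} gives
\begin{equation}\label{eq:clu}
\Tb\le\frac m{1-\rho}+\frac2{1-\rho}\int\Bb\,\Delta .
\end{equation}

We identify the two parts of $\int\Bb\Delta$. By stationarity,
\[
\int\Bb M=\sum_{j>0}\E\int_{D_{0j}}^\infty\Bb=\sum_{j<0}\E(S_j-D_{j0})^+ .
\]
This is the mean work that job $0$ finds on arrival. Next, the integral of the remaining size of job $0$ over its sojourn is $\int_0^{S_0}T_0(y)\,dy$. By Campbell's formula \cite{BaBr}, $\lambda\int\Bb\alpha$ is therefore the time-stationary mean workload. This is the mean workload at time $0$ in the system fed by $\Phi$ alone. It is finite, because $S$ and $\alpha(x)/x$ are bounded.

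Adding jobs raises the workload by at most their total size. So the first mean exceeds the second by at most the mean total size of the jobs of the extra cluster that precede job $0$. That is, $\int\Bb\Delta\le mb/2$, and \eqref{eq:clu} gives the upper bound.

\emph{Upper bound in general.} Delete the clusters with $\xi>R$ or $\tau_\xi>R$, and truncate the sizes at $R$. Let $N_R(0)$ and $N(0)$ be the time-stationary numbers of jobs in the truncated and the original system. By Little's law and the bounded case,
\[
\E N_R(0)\le\frac{\lambda_0m\,\E\xi^2}{1-\rho}=\frac{\rho(1+b)}{1-\rho}.
\]
A busy period of the original system contains finitely many jobs, so $N_R(0)=N(0)$ for all large $R$. Fatou's lemma and Little's law give the claim.

\emph{Sharpness.} Let all offsets be zero. A batch added at time $s$ does not affect the event $\{s\le T_0(y)\}$. The computation in the first step, together with the extra cluster, then gives $M=b/2+\lambda\alpha$. Condition \eqref{eq:H} holds, because a random walk with negative drift and steps whose positive part has a finite second moment has a supremum with finite mean. So $\Tb=m/(1-\rho)+b\int\Bb w$ by Theorem~\ref{th:formula}. For $S\equiv m$ this equals the upper bound. By Lemma~\ref{lem:w}, it tends to the lower bound as $\int\Bb^2\to0$.
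\end{proof}

For simultaneous batches, bounds of this form go back to \cite{AAB}. Theorem~\ref{th:cluster} shows that they hold however the jobs of a batch are spread out in time.

\begin{Corollary}
Let the arrivals form a stationary linear Hawkes process with branching ratio $\theta<1$, and let $\rho<1$. For every excitation kernel and every size distribution with mean $m$,
\[
\frac m{1-\rho}\le\Tb\le\frac m{(1-\theta)^2(1-\rho)} .
\]
\end{Corollary}
\begin{proof}
This is a Poisson cluster process in which $\xi$ is the total progeny of a Galton--Watson process with Poisson$(\theta)$ offspring \cite{HO}. Hence $\E\xi=(1-\theta)^{-1}$ and $\E\xi^2=(1-\theta)^{-3}$, so that $1+b=(1-\theta)^{-2}$.
\end{proof}

\section{Conclusion}

Kleinrock's equation for batch arrivals is one case of an identity that holds for general arrivals, and its solution is the weight in an exact formula for the expected sojourn time. Exact insensitivity is lost without Poisson arrivals, but insensitive upper bounds remain. For renewal arrivals with finite variance we obtained a bound of Kingman's type, the worst case up to a term that is bounded in the load, and the heavy traffic limit of the mean. For Poisson cluster arrivals we obtained sharp two-sided bounds. For arbitrary epochs we compared PS with a slightly slower queue with constant service times.

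Two questions remain open. We do not know whether the factor $15(1+c^2)$ in Theorem~\ref{th:cond} can be replaced by $1+2c^2$. We also do not know whether, for arbitrary epochs, $\Tb$ is always at most twice its value for exponential sizes with the same mean.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For bounded $f\ge0$ and $z\ge0$,
\begin{equation}\label{eq:tail}
\int_z^\infty G_f=\int f(s)\,\Bb(s+z)\,ds<\infty .
\end{equation}
We claim that for almost every $y$,
\begin{equation}\label{eq:two}
\int K(x,y)\,dB(x)=2G_{\Bb}(y),\qquad\int G_f(x)K(x,y)\,dx=G_{Lf}(y).
\end{equation}
It is enough to compare the integrals of both sides over $y\in(z,\infty)$.

For the first identity, let $S'$ be an independent copy of $S$. By \eqref{eq:phi},
\[
\E\varphi_{S'}(z)=2\,\E\min\big(S',(S-z)^+\big)=2\int\Bb(s)\Bb(s+z)\,ds ,
\]
which agrees with \eqref{eq:tail}.

For the second identity, write $\varphi_x(z)$ as the integral of its derivative in $x$ and use \eqref{eq:tail}. The left side gives
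\[
\int G_f(x)\varphi_x(z)\,dx=\int f(s)\int\Bb(x+s)\big[\Bb(x+z)+\Bb(x-z)\ind_{z<x}\big]\,dx\,ds .
\]
The right side gives
\[
\int Lf(x)\,\Bb(x+z)\,dx=\int f(s)\int\Bb(x+z)\big[\Bb(x+s)+\Bb(x-s)\ind_{s<x}\big]\,dx\,ds .
\]
Both inner integrals equal
\[
\int\Bb(x+s)\Bb(x+z)\,dx+\int\Bb(t)\Bb(t+s+z)\,dt .
\]
This proves \eqref{eq:two}.

By induction, $\int K^{k+1}F\,dB=2\int F\,G_{L^k\Bb}$. Multiplying by $\gamma^k$ and summing gives \eqref{eq:dual}.

Now take $F=\mathrm{id}$. By \eqref{eq:K} the left side of \eqref{eq:dual} is $m^2/(1-\gamma m)$. Integrating \eqref{eq:tail} over $z$ shows that the right side is $2\int w(s)\,\E(S-s)^+ds$. This is \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
In this proof, convolutions are taken on $\mathbb R$. Let $k=\gamma\Bb$ on $(0,\infty)$ and $k=0$ elsewhere. Put $u=\sum_{n\ge1}k^{*n}$, so that $u=k+k*u$. Let $U=\delta_0+u(x)\,dx$ be the renewal measure of the defective density $k$.

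\emph{Step 1: $u\le3\gamma$.} The function $s\mapsto U[0,s]$ is the minimal nonnegative solution of $\psi(s)=1+\int_0^sk(t)\psi(s-t)\,dt$. Take $\psi_0(s)=1+2\gamma s$. We have $k\le\gamma$ and $\int k\le1$, and $\psi_0(s-t)$ decreases in $t$. Hence
\[
\int_0^sk(t)\psi_0(s-t)\,dt\le\gamma\int_0^{\min(s,1/\gamma)}\psi_0(s-t)\,dt\le2\gamma s .
\]
So $\psi_0$ is a supersolution, and $U[0,s]\le1+2\gamma s$. Restarting the renewal process at its first point in $(x-s,x]$ shows that $U(x-s,x]\le U[0,s]$. Therefore
\[
u(x)=(k*U)(x)\le\gamma\,\E\,U(x-S,x]\le\gamma(1+2\gamma m)\le3\gamma .
\]

\emph{Step 2: a formula for $w$.} We use the factorization from \cite{Hawkes}. Let $\check u(x)=u(-x)$ and $r=u+\check u+u*\check u$. The function $r$ is even. It is bounded, because $u$ is bounded and integrable. We have
\begin{equation}\label{eq:kr}
k*r=k*u+(k+k*u)*\check u=k*u+u*\check u .
\end{equation}
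On $(0,\infty)$ this gives $r=k+k*r=\gamma\Bb+\gamma Lr$. By uniqueness of the bounded solution,
\[
\gamma w=u+u*\check u\quad\text{on }(0,\infty).
\]
Both sides of \eqref{eq:kr} are continuous. Evaluating them at $0$, where $k*u$ vanishes, gives
\[
\gamma^2\int\Bb w=\int kr=\|u\|_2^2 .
\]

\emph{Step 3: the two bounds.} By the Cauchy--Schwarz inequality, $u*\check u\le\|u\|_2^2$. Hence $\gamma w\le3\gamma+\gamma^2\int\Bb w$, which is the first bound. By Young's inequality, $\|u\|_2\le\|k\|_2/(1-\gamma m)$, which gives the second.
\end{proof}

\end{document}
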